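# Learning DNF from Reversible Markov Chains: Beyond Locality and Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Mossel, O'Donnell, and Servedio [JCSS '05] showed that DNF formulas can be learned in polynomial time from a labeled uniform random walk on the hypercube. Kanade and Mossel [COLT '15] asked whether this kind of learning theory extends to correlated features. They introduced the corresponding model for reversible Markov chains and learned juntas in it. We show that DNF formulas are learnable in polynomial time in their model, with no assumption on the dependency structure of the chain.

1. Consider any reversible single-site chain whose update probabilities are bounded away from zero, accessed through a one-step sampling oracle. From one labeled trajectory with an arbitrary start, our learner predicts accurately in all but polynomially many epochs. Given stationary starts or rapid mixing, it PAC learns under the stationary measure.
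2. For Glauber dynamics of an unknown Markov random field of bounded order and width, no oracle is needed. The degree may be unbounded and the temperature any constant.
3. The method allows hard constraints. For constant $q$, it applies to proper $q$-colorings of graphs of maximum degree $\Delta$ whenever $q\ge\Delta+2$.

It follows that DNF is learnable in polynomial time with membership queries under every given Lipschitz energy-based model. The main tool is a search for heavy coefficients that replaces the Fourier basis by interventions on the chain.

## 1 Introduction

An $s$-term DNF formula is a disjunction of $s$ conjunctions of literals. Learning such formulas under arbitrary distributions is hard under standard average-case assumptions [DS16]. The two classical positive results both rely on independent coordinates. Jackson's Harmonic Sieve [Jac97] learns DNF with membership queries under bounded product distributions. Bshouty, Mossel, O'Donnell, and Servedio [BMOS05] removed the queries in the uniform case: their learner only watches a labeled random walk on the hypercube.

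Kanade and Mossel [KM15] asked whether Fourier learning theory extends to correlated features. In their model the examples come from a rapidly mixing reversible chain, such as Glauber dynamics for an Ising model or for graph colorings. The learner can simulate unlabeled steps of the chain through an oracle. They showed that a labeled trajectory suffices to learn juntas. To our knowledge, the analogue of the DNF theorem has remained open.

**Question 1.** *For which Markov chains can DNF be learned in polynomial time from a labeled trajectory? Must the chain mix, or have a sparse dependency graph?*

Little is known even with membership queries. Heidari and Khardon [HK25] describe the extension to non-product distributions as a longstanding open problem, and solve it for tree-structured Bayesian networks with weak dependencies. They also show that, without these restrictions, a single literal can have exponentially large spectral norm in their basis.

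If every coordinate stays unpredictable given the others, one can discard long terms and enumerate the short ones, as in [Ver90]. This takes time $n^{O(\log(s/\varepsilon))}$. The difficulty is to avoid the enumeration.

### 1.1 Our Results

Call a single-site chain *$\alpha$-smooth* if an update gives the chosen site each possible value with probability at least $\alpha$. These probabilities may depend on the entire state in any way consistent with reversibility.

We cut the trajectory into epochs. Before each epoch the learner commits to a hypothesis, which sees only the current state and no labels. Its error is the fraction of the epoch during which it is wrong.

**Theorem 1.1** (Theorem 6.1, informal). *Fix $\alpha>0$. Given a one-step oracle for an $\alpha$-smooth reversible chain on $\{-1,1\}^n$, there is a polynomial-time learner for $s$-term DNF with the following guarantees.*

1. *On one labeled trajectory from any initial state, cut into epochs of polynomial length, with high probability at most $\mathrm{poly}(s/\varepsilon)\log n$ epochs have error above $\varepsilon$.*
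2. *Given trajectories started from the stationary measure $\mu$, or one trajectory of a rapidly mixing chain, it outputs a hypothesis with error at most $\varepsilon$ under $\mu$.*

The first guarantee is stated along the trajectory because a slow chain may not visit most of $\mu$ in polynomial time. The hypothesis is improper. Like the one in the agnostic algorithm of [KM15], it is randomized and calls the unlabeled one-step oracle. The exponent of $s/\varepsilon$ is $O(\alpha^{-1}\log(1/\alpha))$.

Theorem 1.1 applies to Glauber dynamics for any $\mu\propto e^{H}$ in which one flip changes $H$ by at most a constant. For example, $H$ may be a Lipschitz neural network. A query learner can generate labeled trajectories by itself. So the theorem also extends Jackson's result to all such distributions, given samples and the ability to evaluate $H$.

For graphical models, the oracle can be learned from the trajectory.

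**Theorem 1.2** (Theorem 6.3, informal). *For Glauber dynamics of an unknown Markov random field of constant order and constant $\ell_1$ width, Theorem 1.1 holds without an oracle. The learner observes only states and labels.*

The second running example of [KM15], graph coloring, is not smooth. It nevertheless satisfies the more general condition that our proof uses.

**Theorem 1.3** (Theorem 6.4, informal). *Fix $q\ge\Delta+2$. The conclusions of Theorem 1.1 hold for Glauber dynamics on the proper $q$-colorings of any given graph of maximum degree $\Delta$.*

### 1.2 Other Related Work

Awasthi, Feldman, and Kanade [AFK13] studied locally smooth distributions and learned logarithmic-depth decision trees under them with local queries. Chandrasekaran, Gaitonde, Moitra, and Vasilyan [CGMV26] learn $\mathsf{AC}^0$ from independent samples of high-temperature models, in quasipolynomial time. Alman, Nadimpalli, Patel, and Servedio [ANPS25] give a quasipolynomial distribution-free query algorithm for DNFs whose terms have equal length. A separate literature learns the graphical model itself from dynamics [BGS18, GMM25].

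Several of our ingredients are known:

- The level-by-level search for heavy coefficients follows [KM93, BMOS05].
- Testing against nonnegative functions supported on single terms goes back to [KST09, KKM12, Fel12].
- Using such a search to sparsify a gradient is due to [GKK08]. Our update rule is exponentiated gradient [KW97].
- The concentration bounds use the Feynman–Kac estimate [KL99] and forward and backward martingales [LZ88]. Liu et al. [LMRRW24] developed the use of local stationarity in place of mixing.

Our contributions are the intervention features and the inequality that makes them searchable (Lemma 4.5).

**Organization.** Section 2 outlines the argument and Section 3 sets up the model. Section 4 gives the search procedure, and Section 5 proves a general learning theorem. Section 6 derives the three applications.

## 2 Technical Overview

**What the uniform proof needs.** The algorithm of [BMOS05] rests on three properties of parities. A short term is a small combination of parities. A bounded function has few heavy coefficients. Finally, a heavy set can be reached one coordinate at a time, using statistics that the walk reveals. We construct features with these three properties for a general chain.

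**Interventions in place of parities.** The coordinates of the state are dependent, but the randomness driving the chain is independent across sites. In a smooth chain, an update sets its site to a given symbol with probability $\alpha$, whatever the state.

An *intervention* at site $i$ deletes some types of update there. Let $M_i$ be its likelihood ratio. The products $\prod_{i\in S}(M_i-1)$ are orthogonal for distinct sets $S$, so few of them correlate with any bounded function of the final state. Reversibility turns these products into functions of the final state: start there, run the chain backward, and average.

**Representing a term.** Consider the event that the recent updates forced a term $\tau$ to hold. Its probability given the final state is zero outside $\tau$ and at least $e^{-O(|\tau|)}$ on $\tau$. The event depends only on the randomness at $O(|\tau|)$ sites, so it has a short expansion in our features. Summing over terms expresses a DNF as a halfspace with inverse-polynomial margin.

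**Searching without locality.** An intervention at one site can change the update probabilities at every other site. However, it perturbs the generator by a bounded operator. An energy estimate then shows that a heavy intervention on $k$ sites contains a heavy one on $k-1$ sites, once we discount time at rate $O(k)$. The discount costs a factor $e^{O(k)}$, which is polynomial for $k=O(\log(s/\varepsilon))$.

To measure heaviness we need two independent continuations from the same state. The past and the future of a reversible trajectory provide them. All resulting time averages concentrate exponentially, which lets us pass from a stationary start to an arbitrary one.

## 3 Preliminaries and Notation

Let $\mu$ be a positive probability measure on $\Omega\subseteq[q]^n$. A *term* $\tau$ is a conjunction of $|\tau|$ literals "$x_i=c$" on distinct sites, and we identify it with its indicator. An $s$-term DNF $f:\Omega\to\{0,1\}$ is a disjunction of at most $s$ terms. We discard terms that no state satisfies. Running times are in expectation, with unit-cost real arithmetic and sampling.

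### 3.1 Single-Site Chains

For each $i\in[n]$, let $K_i$ be a $\mu$-reversible Markov kernel on $\Omega$ that changes only coordinate $i$. Each site has an independent rate-one Poisson clock and applies $K_i$ when it rings. The generator is
$$L=\sum_iL_i,\qquad L_i=K_i-I.$$
A trajectory of the discrete chain $\frac1n\sum_iK_i$ takes this form once the learner attaches Poisson time stamps.

A ring is *silent* if it leaves the state unchanged. Silent rings are not observed. For now, the oracle returns the distribution $K_i(x,\cdot)$ on input $(i,x)$; Lemma 6.2 weakens this.

We write $\mathbb P_x,\mathbb E_x$ for the chain started at $x$. The occupation measure of a trajectory of length $T$ is
$$\nu(U)=\frac1T\int_0^TU(X_t)\,dt.$$
For $t\in[1,T-1]$, the forward and backward windows are $X^{t\to}=(X_{t+u})_{u\in[0,1]}$ and $X^{t\leftarrow}=(X_{t-u})_{u\in[0,1]}$. The reversal of a path $\omega$ on $[0,1]$ is $\omega^{\rm rev}$. We always take right-continuous versions of paths.

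### 3.2 Marks and Plans

A *marking* is a decomposition
$$K_i=\sum_{m\in\mathcal M}\pi_mK_{i,m}.$$
Here $\pi$ is a fixed distribution on a finite set $\mathcal M$. Each $K_{i,m}$ is a Markov kernel on $\Omega$ that changes only coordinate $i$ and is computable from the oracle. These kernels need not be reversible.

In the marked chain, each ring draws an independent mark $m\sim\pi$ and applies $K_{i,m}$. Thus the marked clocks of different sites are independent. A marked path is *legal* if each of its transitions has positive probability under the corresponding $K_{i,m}$.

**Fact 3.1.** *Given the unmarked path, the marks have the following law. A jump $x\to y$ at site $i$ has mark $m$ with probability $\pi_mK_{i,m}(x,y)/K_i(x,y)$. Silent rings at $i$ with mark $m$ form a Poisson process of intensity $\pi_mK_{i,m}(X_t,X_t)$. All these choices are independent.*

Indeed, both constructions produce the event $(i,m,y)$ at rate $\pi_mK_{i,m}(x,y)$ in state $x$. The learner can therefore sample marks for an observed path, obtaining the silent rings by thinning rate-one clocks. The same rule applies to a reversed path, since its jumps also have positive probability.

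Divide $(0,1]$ into $\ell$ equal *phases*. A *plan* is a sequence $A=(A^1,\dots,A^\ell)$ of subsets of $\mathcal M$, so there are $R=2^{\ell|\mathcal M|}$ plans. A site *obeys* $A$ if all its rings in each phase $h$ have marks in $A^h$. It *executes* $A$ if it also rings at least once in every phase with $A^h\ne\emptyset$.

**Definition 3.2.** A marked chain is *resettable* with parameters $(\alpha,D,\ell,|\mathcal M|)$, where $\alpha\le1/2$ and $D\in\mathbb N$, if the following hold.

- **(R1)** Every $x\in\Omega$ has $\mu(x)\ge\alpha^{2n}$. From any state, $K_i$ gives site $i$ any particular symbol with probability at most $1-\alpha$.
- **(R2)** For every satisfiable term $\tau$ there are a set $S_\tau$ containing its sites, with $|S_\tau|\le D|\tau|$, and plans $(A_i)_{i\in S_\tau}$. Every legal marked path on $[0,1]$ in which each $i\in S_\tau$ executes $A_i$ ends in a state satisfying $\tau$.
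- **(R3)** For these plans, if $x$ satisfies $\tau$ and $A_i^h\neq\emptyset$, then $\sum_{m\in A_i^h}\pi_mK_{i,m}(x,x)\ge\alpha$.

The learner knows the marking and the parameters. It does not need to know the plans.

### 3.3 The Learning Protocol

There are $J$ epochs of length $T$. Before an epoch, the learner outputs a randomized hypothesis $h:\Omega\to\{0,1\}$, which may call the oracle but has no access to $f$. The epoch starts from a state that may depend arbitrarily on the past. The learner observes $(X_t,f(X_t))_{t\le T}$, and the error of the epoch is
$$\mathrm{err}=\nu\big(x\mapsto\Pr[h(x)\ne f(x)]\big).$$
A single trajectory is the case where each epoch starts at the end of the previous one.

## 4 Finding Heavy Features from One Trajectory

We first define the features. For a plan $A$ and $r\in[0,1)$, let $A(r)=A^h$, where $h$ is the phase containing $1-r$. Thus $A(r)$ is the set of marks allowed when time $r$ remains. For a marked path on $[0,u]$ with $u\le1$, put
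$$M^u_{i,A}=\exp\Big(\int_0^u\pi\big(\mathcal M\setminus A(r)\big)\,dr\Big)\cdot\mathbf 1\big[\text{each ring of $i$ at a time $t\in(0,u]$ has mark in }A(u-t)\big].$$
The prefactor is the reciprocal of the probability of the event. Hence
$$\mathbb E M^u_{i,A}=1,\qquad |M^u_{i,A}-1|\le2,\qquad \mathbb E(M^u_{i,A}-1)^2\le e-1\le 2. \tag{1}$$

An *intervention* $a=(S,(A_i)_{i\in S})$ assigns plans to a set $S$ of sites, called its support. Its *parents* are the interventions $a-i$ obtained by removing one site $i\in S$. Fix $k\ge1$. Let $\mathcal I_k$ be the set of interventions with $|S|\le k$, and let $N=|\mathcal I_k|\le(1+nR)^k$. Define
$$\eta_a^u=\prod_{i\in S}\big(M^u_{i,A_i}-1\big),\qquad Z_a^u(\omega)=\mathbb E[\eta_a^u\mid\text{unmarked path }\omega],$$
where the conditional expectation is given by Fact 3.1. The *feature* associated with $a$ is
$$\varphi_a(x)=\mathbb E_x\big[Z_a^1\big((X_{[0,1]})^{\rm rev}\big)\big].$$
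For $a\in\mathcal I_k$, the quantities $\eta_a^u$, $Z_a^u$ and $\varphi_a$ are bounded by $2^k$ in absolute value.

The main result of this section estimates all $N$ feature correlations without enumerating them.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Consider a marked chain satisfying (R1), and fix $g:\Omega\to[-1,1]$ and $\gamma,\delta\in(0,1)$. Suppose we observe a trajectory from any initial state, of length*
$$T\ge e^{C_0k}n^2\gamma^{-4}\big(n\log(1/\alpha)+\log(N/\delta)\big).$$
*Suppose that at each visited state we can draw independent unbiased $[-1,1]$-valued estimates of $g$. Then in time $\mathrm{poly}(n,T,R^k)$ we can compute a vector $G\in[-2^k,2^k]^{\mathcal I_k}$ with at most $nR^{k+1}e^{C_0k}\gamma^{-2}$ nonzero entries such that, with probability at least $1-\delta$,*
$$|G_a-\nu(g\varphi_a)|\le\gamma\qquad\text{for all }a\in\mathcal I_k.$$

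### 4.1 Time Averages without Mixing

By (R1), $\mathbb P_x(\cdot)\le\alpha^{-2n}\mathbb P_\mu(\cdot)$. It therefore suffices to prove the next two lemmas for the stationary chain, without the factor $\alpha^{-2n}$.

**Lemma 4.2.** *If $|U|\le1$, then for every $x$, $i$ and $\zeta>0$,*
$$\mathbb P_x\big(|\nu(L_iU)|>\zeta\big)\le2\alpha^{-2n}e^{-T\zeta^2/8}.$$

*Proof.* Since $L$ is self-adjoint on $L^2(\mu)$, the Feynman–Kac formula gives, for any function $V$,
$$\mathbb E_\mu e^{\int_0^TV(X_t)dt}=\langle1,e^{T(L+V)}1\rangle_\mu\le\exp\Big(T\sup_{\|\psi\|_{\mu}=1}\big\{\langle\psi^2,V\rangle_\mu+\langle\psi,L\psi\rangle_\mu\big\}\Big).$$
Let $\mathcal D=\frac12\sum_{x,y}\mu(x)K_i(x,y)(\psi(y)-\psi(x))^2$, so that $\langle\psi,L\psi\rangle_\mu\le-\mathcal D$. Reversibility and Cauchy–Schwarz give
$$|\langle\psi^2,L_iU\rangle_\mu|=\frac12\Big|\sum_{x,y}\mu(x)K_i(x,y)\big(\psi(y)^2-\psi(x)^2\big)\big(U(y)-U(x)\big)\Big|\le2\sqrt{2\mathcal D}.$$
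For $V=\pm bL_iU$ with $b>0$, the supremum is at most $\sup_{\mathcal D\ge0}(2b\sqrt{2\mathcal D}-\mathcal D)=2b^2$. Apply Markov's inequality with $b=\zeta/4$. ∎

**Lemma 4.3.** *Let $(Y_u)_{u\in[0,1]}$ and $(Y'_u)_{u\in[0,1]}$ be measurable families of $[-1,1]$-valued functions of a path on $[0,1]$. Put $y_u(x)=\mathbb E_xY_u$ and $y'_u(x)=\mathbb E_xY'_u$. If $\zeta\in(0,1]$ and $T\ge6/\zeta$, then from any initial state,*
$$\Big|\frac1T\int_1^{T-1}\!\!\int_0^1Y_u(X^{t\to})Y'_u(X^{t\leftarrow})\,du\,dt-\nu\Big(\int_0^1y_uy'_u\,du\Big)\Big|\le\zeta$$
*except with probability $4\alpha^{-2n}e^{-T\zeta^2/72}$.*

*Proof.* For $t\in[1,T-1]$, the difference of the two integrands is $D_t+D'_t$, where
$$D_t=\int_0^1Y'_u(X^{t\leftarrow})\big(Y_u(X^{t\to})-y_u(X_t)\big)du,\qquad D'_t=\int_0^1y_u(X_t)\big(Y'_u(X^{t\leftarrow})-y'_u(X_t)\big)du.$$
Set both to zero for other $t$.

The variable $D_t$ is bounded by $2$ and determined by time $t+1$. It has mean zero given the path up to time $t$. So for each $v\in[0,1)$, the sum $\sum_jD_{v+j}$ consists of at most $T$ martingale differences. Hoeffding's lemma gives $\mathbb E\exp(b\sum_jD_{v+j})\le e^{2b^2T}$ for all real $b$. By Jensen's inequality in $v$, the same bound holds for $\int D_t\,dt$. Therefore
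$$\mathbb P_\mu\Big(\Big|\int D_t\,dt\Big|>T\zeta/3\Big)\le2e^{-T\zeta^2/72}.$$
The stationary chain has the same law as its time reversal, so the argument applies to $D'_t$ in reversed time. The two end intervals contribute at most $2/T\le\zeta/3$. ∎

### 4.2 Heavy Interventions and Their Parents

Fix $g:\Omega\to[-1,1]$, and define
$$\Gamma_a^u(x)=\mathbb E_x[\eta_a^u\,g(X_u)],\qquad E_a(x)=\int_0^1e^{-14ku}\,\Gamma_a^u(x)^2\,du.$$
The search will follow interventions for which $\nu(E_a)$ is large. We first show that there are few of them.

**Lemma 4.4.** *For every $x\in\Omega$, $\ \sum_{a\in\mathcal I_k}E_a(x)\le(2R)^k$.*

*Proof.* Fix $u$ and $x$. For each support $S$, choose an intervention $a(S)$ on $S$ that maximizes $\Gamma^u_a(x)^2$.

If $S\ne S'$, a site in their symmetric difference contributes an independent mean-zero factor to $\eta^u_{a(S)}\eta^u_{a(S')}$. So these variables are orthogonal, and by (1) their second moments are at most $2^k$. Bessel's inequality gives $\sum_S\Gamma^u_{a(S)}(x)^2\le2^k$. Each support carries at most $R^k$ interventions. Integrating over $u$ completes the proof. ∎

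The next inequality is the key step. It uses no information about how sites influence one another.

**Lemma 4.5.** *For every $a\in\mathcal I_k$ with nonempty support $S$, pointwise on $\Omega$,*
$$e^{-14k}(\Gamma_a^1)^2+8kE_a\le4\sum_{i\in S}E_{a-i}+LE_a+2\sum_{i\in S}L_i(E_a+E_{a-i}). \tag{2}$$

*Proof.* For $S'\subseteq S$, let
$$g^u_{S'}(x)=\mathbb E_x\Big[g(X_u)\prod_{i\in S'}M^u_{i,A_i}\Big].$$
The weight conditions the marked Poisson clocks to avoid a deterministic region. This deletes the rings in that region and leaves the law of the others unchanged. So $g^u_{S'}$ is an expectation for the chain whose generator, when time $r$ remains, is $L+\sum_{i\in S'}V_i^r$, where
$$V_i^r=-\sum_{m\notin A_i(r)}\pi_m(K_{i,m}-I).$$
The function $g^u_{S'}$ is continuous in $u$. Away from the phase boundaries it satisfies the backward equation $\partial_ug^u_{S'}=(L+\sum_{i\in S'}V_i^u)g^u_{S'}$.

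Expanding $\eta^u_a$ gives $\Gamma_a^u=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g^u_{S'}$. The summands with $i\notin S'$ add up to $-\Gamma^u_{a-i}$. Those with $i\in S'$ therefore add up to $\Gamma_a^u+\Gamma_{a-i}^u$. Dropping the superscript $u$, we obtain
$$\partial_u\Gamma_a=L\Gamma_a+\sum_{i\in S}V_i(\Gamma_a+\Gamma_{a-i}),\qquad\Gamma_a^0=0. \tag{3}$$

For any function $U$,
$$L_i(U^2)-2UL_iU=\sum_yK_i(x,y)(U(y)-U(x))^2\ge0,$$
so $2ULU\le L(U^2)$. Also $|V_iU(x)|\le\sum_yK_i(x,y)|U(y)-U(x)|$, and Cauchy–Schwarz gives
$$(V_iU)^2\le2K_i(U^2)+2U^2=4U^2+2L_i(U^2).$$
Multiply (3) by $2\Gamma_a$, and use $2\Gamma_aV_iU\le\Gamma_a^2+(V_iU)^2$ for $U=\Gamma_a$ and $U=\Gamma_{a-i}$. This yields
$$\partial_u(\Gamma_a^2)\le L(\Gamma_a^2)+\sum_{i\in S}\Big(6\Gamma_a^2+4\Gamma_{a-i}^2+2L_i(\Gamma_a^2+\Gamma_{a-i}^2)\Big).$$
Integrate against $e^{-14ku}\,du$ over $[0,1]$. After integration by parts, the left side is $e^{-14k}(\Gamma_a^1)^2+14kE_a$. Since $6|S|\le6k$, we obtain (2). ∎

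### 4.3 The Search

*Proof of Theorem 4.1.* Set
$$\sigma=\frac{\gamma^2e^{-14k}}{32k},\qquad\zeta=\frac\sigma{8n},\qquad Y_a^u(\omega)=g(\omega_u)Z_a^u(\omega).$$
Note that $\mathbb E_xY_a^u=\Gamma_a^u(x)$. We use two statistics of the observed trajectory:
$$W_a=\frac1T\int_1^{T-1}\!\!\int_0^1e^{-14ku}\,Y_a^u(X^{t\to})Y_a^u(X^{t\leftarrow})\,du\,dt,\qquad C_a=\frac1T\int_1^{T-1}Y_a^1(X^{t\to})\,dt.$$

**The good event.** We claim that with probability at least $1-\delta/2$, for all $a\in\mathcal I_k$ and $i\in[n]$,
$$|\nu(L_iE_a)|\le\zeta,\quad|W_a-\nu(E_a)|\le\zeta,\quad|C_a-\nu(\Gamma_a^1)|\le\zeta,\quad|C_a-\nu(g\varphi_a)|\le2\zeta. \tag{4}$$
After rescaling by at most $4^k$, the first bound follows from Lemma 4.2 and the next two from Lemma 4.3.

For the last bound, apply Lemma 4.3 with $Y=1$ and $Y'(\omega)=Y^1_a(\omega^{\rm rev})$. The expectation of $Y'$ from $x$ is $g(x)\varphi_a(x)$. Also $Y'(X^{t\leftarrow})$ is $Y^1_a$ evaluated on the path over $[t-1,t]$. So its time average differs from $C_a$ by at most $2^{k+1}/T\le\zeta$.

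The total failure probability is at most $N(2n+12)\alpha^{-2n}\exp\big(-T\zeta^2/(72\cdot16^k)\big)$. This is at most $\delta/2$ when $C_0$ is large enough.

**Estimation.** Given the trajectory, $W_a$ and $C_a$ have unbiased estimators bounded by $4^k$. Sample $t$ and $u$, mark the two windows independently using Fact 3.1, and use independent estimates of $g$ at their endpoints. Average $O(16^k\zeta^{-2}\log(2N/\delta))$ such samples. By Hoeffding's inequality, every estimate $\widehat W_a$ or $\widehat C_a$ that we compute is within $\zeta$ of its target, except with total probability $\delta/2$.

**The algorithm.** Initially the only candidate is the empty intervention. Process candidates in order of support size, and *keep* $a$ if $\widehat W_a\ge3\sigma/4$. When $a$ is kept, every intervention in $\mathcal I_k$ with parent $a$ becomes a candidate. Abort with $G=0$ if more than $2(2R)^k/\sigma$ interventions are kept. Otherwise output $G_a=\widehat C_a$ for candidates and $G_a=0$ elsewhere. Each kept intervention creates at most $nR$ candidates, which gives the sparsity and time bounds.

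**Correctness.** Assume (4) and that the estimates are accurate. Then $|\widehat W_a-\nu(E_a)|\le\sigma/4$. Every kept $a$ has $\nu(E_a)\ge\sigma/2$, so by Lemma 4.4 the algorithm does not abort.

Call $a$ *heavy* if $\nu(E_a)\ge\sigma$. Applying $\nu$ to (2) gives, for nonempty $a$,
$$e^{-14k}\nu\big((\Gamma_a^1)^2\big)+8k\,\nu(E_a)\le4k\max_{i\in S}\nu(E_{a-i})+5n\zeta.$$
The left side is at least $8k\sigma$ if $a$ is heavy, and also if $|\nu(\Gamma_a^1)|\ge\gamma/2$. Since $5n\zeta\le4k\sigma$, in either case $a$ has a heavy parent.

By induction on support size, every heavy intervention is a candidate and is kept. Hence every $a$ with $|\nu(\Gamma_a^1)|\ge\gamma/2$ is a candidate. By (4), non-candidates satisfy $|\nu(g\varphi_a)|\le\gamma/2+3\zeta\le\gamma$. Candidates satisfy $|G_a-\nu(g\varphi_a)|\le3\zeta\le\gamma$. ∎

## 5 Learning DNF from Resettable Chains

We now prove the general theorem from which the applications follow.

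**Theorem 5.1.** *Fix $(\alpha,D,\ell,|\mathcal M|)$. There are a constant $C$ and a learner such that the following holds for every resettable chain with these parameters and every $s$-term DNF $f$. Let $\varepsilon,\delta\in(0,1/2)$ and*
$$T\ge(s/\varepsilon)^Cn^3\log(J/\delta).$$
*With probability at least $1-\delta$, at most $(s/\varepsilon)^C\log(2n)$ of the $J$ epochs have error above $\varepsilon$. The learner takes time $\mathrm{poly}(n,T)$ per epoch, and each hypothesis is evaluated in time $(s/\varepsilon)^C\mathrm{poly}(n)$.*

Throughout this section, set
$$w=\Big\lceil\frac{\log(64s/\varepsilon)}\alpha\Big\rceil,\qquad k=Dw,\qquad p=e^{-2}\Big(\frac\alpha{2\ell}\Big)^\ell,\qquad B=s\Big(\frac{2^{\ell+1}}p\Big)^k.$$
A term is *short* if it has at most $w$ literals, and *long* otherwise. For $\theta\in\mathbb R^{\mathcal I_k}$, write $F_\theta=\sum_a\theta_a\varphi_a$.

### 5.1 Short and Long Terms

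**Lemma 5.2.** *There is $\theta^*$ with $\|\theta^*\|_1\le B$ such that $F_{\theta^*}(x)\ge1$ if $x$ satisfies a short term of $f$, and $F_{\theta^*}(x)=0$ otherwise.*

*Proof.* Fix a short term $\tau$. Let $\mathcal E_\tau$ be the event that every $i\in S_\tau$ executes its plan from (R2). Define $\psi_\tau(x)$ by the following experiment: run the chain from $x$ for unit time, reverse the path, and mark it using Fact 3.1. Then $\psi_\tau(x)$ is the probability that $\mathcal E_\tau$ holds.

*Expansion.* The indicator that site $i$ executes $A$ is
$$\prod_{h=1}^\ell\Big(\mathbf 1[\text{its marks in phase $h$ lie in }A^h]-\mathbf 1[A^h\ne\emptyset]\,\mathbf 1[\text{it has no ring in phase }h]\Big).$$
This is a signed sum of at most $2^\ell$ indicators of obeying a plan $A'$. Each such indicator equals $c+c(M^1_{i,A'}-1)$ for some $c\in(0,1]$. Multiplying over $S_\tau$ expresses $\mathbf 1[\mathcal E_\tau]$ as a combination of the $\eta_a^1$, $a\in\mathcal I_k$, with coefficients of $\ell_1$ norm at most $2^{(\ell+1)k}$. So $\psi_\tau$ is the same combination of the $\varphi_a$.

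*Outside $\tau$.* The reversed marked path is almost surely legal, and it ends at $x$. By (R2), $\psi_\tau(x)=0$ unless $x$ satisfies $\tau$.

*On $\tau$.* Suppose $x$ satisfies $\tau$. With probability $e^{-|S_\tau|}$, no site of $S_\tau$ rings in the forward run. The reversed path then satisfies $\tau$ throughout and has no jumps in $S_\tau$.

Consider the silent rings assigned to a site $i\in S_\tau$. The forbidden ones have intensity at most $1$, so there are none with probability at least $e^{-1}$. By (R3), a phase with $A_i^h\ne\emptyset$ receives an allowed ring with probability at least $1-e^{-\alpha/\ell}\ge\alpha/(2\ell)$. These events are independent given the path. Hence $\psi_\tau(x)\ge p^{|S_\tau|}\ge p^k$.

Take $F_{\theta^*}=p^{-k}\sum_{\tau\text{ short}}\psi_\tau$. ∎

**Lemma 5.3.** *Let $\Lambda$ be the indicator that some long term of $f$ holds. If $C$ is large enough in Theorem 5.1, then in each epoch $\nu(\Lambda)\le\varepsilon/32$ except with probability $\delta/(3J)$.*

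*Proof.* Let $\tau_j$ consist of the first $j$ literals of a long term, and let $i$ be the site of the $j$th literal. By (R1), $K_i\tau_j\le(1-\alpha)\tau_{j-1}$. Thus
$$\nu(\tau_j)\le(1-\alpha)\nu(\tau_{j-1})+|\nu(L_i\tau_j)|.$$
Apply Lemma 4.2 with $\zeta=\alpha\varepsilon/(64s)$ to these at most $sw$ functions. Iterating gives $\nu(\tau_w)\le(1-\alpha)^w+\zeta/\alpha\le\varepsilon/(32s)$. Now sum over the long terms. ∎

### 5.2 The Learner

*Proof of Theorem 5.1.* Set $\gamma=\varepsilon/(64B)$, $\kappa=\gamma4^{-k}$ and $B'=2^kB$. The learner stores a sparse vector $v\in\mathbb R^{\mathcal I_k}$, initially zero, and uses the weights
$$\theta_a=\frac{B\sinh(\kappa v_a)}{\sum_{b\in\mathcal I_k}\cosh(\kappa v_b)}.$$
Then $\|\theta\|_1\le B$, and $\theta$ has the same support as $v$. The denominator is computed from that support and the number $N$.

**The hypothesis.** On input $x$, run the chain for unit time, reverse and mark the path, and compute $\sum_a\theta_a\eta_a^1$. This is an unbiased estimate of $F_\theta(x)$, bounded by $B'$. Average $O(B'^2\log(1/\varepsilon'))$ copies, so that the error exceeds $1/4$ with probability at most
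$$\varepsilon'=\frac{\varepsilon}{32(B'+1)}.$$
Output $h(x)=1$ if the average is at least $1/2$.

**The update.** Let $g(x)=f(x)-\Pr[h(x)=1]$. This function is fixed before the epoch, and $\mathrm{err}=\nu(|g|)$. At visited states, $f(x)-h(x)$ is an unbiased estimate of $g(x)$.

After the epoch, estimate $\mathrm{err}$ to within $\varepsilon/4$ by sampling times. If the estimate is at least $3\varepsilon/4$, compute $G$ by Theorem 4.1 and replace $v$ by $v+G$. Allow each of these two procedures failure probability $\delta/(3J)$. Stop updating after $\lceil4^k\gamma^{-2}\log(2N)\rceil$ updates.

With probability at least $1-\delta$, both procedures and Lemma 5.3 succeed in all epochs. We work on this event.

**Progress.** We claim that pointwise,
$$g\cdot(F_{\theta^*}-F_\theta)\ge\frac{|g|}4-\Lambda-\frac\varepsilon{32}. \tag{5}$$
First suppose that $f(x)=0$ and $F_\theta(x)<1/4$, or that $f(x)=1$ and $F_\theta(x)>3/4$. Then $|g(x)|\le\varepsilon'$. Since $gF_{\theta^*}\ge0$ everywhere, the left side is at least $-\varepsilon'B'$, which proves (5). Three cases remain.

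- If $f(x)=0$ and $F_\theta(x)\ge1/4$, the left side is $|g|F_\theta\ge|g|/4$.
- If a short term holds and $F_\theta(x)\le3/4$, then $g\ge0$ and $F_{\theta^*}-F_\theta\ge1/4$.
- If $f(x)=1$, no short term holds, and $F_\theta(x)\le3/4$, then $\Lambda=1$ and the left side is at least $-3/4$.

This proves (5). An epoch with an update has $\mathrm{err}\ge\varepsilon/2$. Apply $\nu$ to (5) and use $\|\theta^*-\theta\|_1\le2B$ to obtain
$$\langle\theta^*-\theta,G\rangle\ge\frac\varepsilon8-\frac\varepsilon{32}-\frac\varepsilon{32}-2B\gamma=2B\gamma. \tag{6}$$

**Counting updates.** Let $\Phi(v)=\log\big(\frac1N\sum_a\cosh(\kappa v_a)\big)$. Apply Hoeffding's lemma to the distribution on pairs $(a,\pm)$ proportional to $e^{\pm\kappa v_a}$. This gives
$$\Phi(v+G)-\Phi(v)\le\frac\kappa B\langle\theta,G\rangle+\frac{\kappa^24^k}2.$$
Moreover, $\Phi(0)=0$ and
$$\Phi(v)\ge\kappa\|v\|_\infty-\log(2N)\ge\frac\kappa B\langle\theta^*,v\rangle-\log(2N).$$
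Summing over $Q$ updates and using (6),
$$2B\gamma\,Q\le\frac{B\log(2N)}\kappa+\frac{B\gamma\,Q}2,\qquad\text{so}\qquad Q\le\frac23\cdot\frac{4^k\log(2N)}{\gamma^2}.$$
The cap on updates is therefore never reached, and every epoch with error above $\varepsilon$ causes an update.

Finally, $B$, $1/\gamma$, $e^k$ and $R^k$ are all $(s/\varepsilon)^{O(1)}$, and $\log N\le k\log(1+nR)$. This gives the stated bounds. ∎

The online guarantee implies PAC learning under $\mu$.

**Corollary 5.4.** *For a resettable chain with fixed parameters, $s$-term DNF is learnable under $\mu$ to error $\varepsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$. The learner needs the oracle and any one of the following:*

1. *independent labeled trajectories started from $\mu$;*
2. *independent samples from $\mu$ and membership queries;*
3. *one labeled trajectory from any start, if a polynomial bound on the mixing time is known.*

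*Proof.* In the first case, run Theorem 5.1 with accuracy $\varepsilon/4$, failure probability $\delta/4$, and a fresh trajectory in each epoch. Let $Q_0$ be its bound on the number of bad epochs, and take $J$ to be a large constant multiple of $(Q_0+\log(1/\delta))/\varepsilon$.

By stationarity, the conditional mean of an epoch's error is the $\mu$-error of its hypothesis. If that mean exceeds $\varepsilon/2$, the epoch has error above $\varepsilon/4$ with conditional probability at least $\varepsilon/4$. Consider the event that all hypotheses have $\mu$-error above $\varepsilon/2$ while at most $Q_0$ epochs are bad. By a Chernoff bound, it has probability at most $\delta/4$.

So, except with probability $\delta/2$, some hypothesis has $\mu$-error at most $\varepsilon/2$. Validation on $O(\varepsilon^{-2}\log(J/\delta))$ fresh examples finds one with error at most $\varepsilon$, except with probability $\delta/4$.

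In the second case, simulate the trajectories and query their labels. In the third, wait logarithmically many mixing times before each epoch and each validation example. This simulates the first case to within total variation distance $\delta/4$. ∎

## 6 Applications: Smooth Chains, Graphical Models, and Colorings

### 6.1 Arbitrary Smooth Chains

Let $\Omega=[q]^n$ with $q\ge2$, and write $x^{i\to c}$ for $x$ with coordinate $i$ set to $c$. The chain is *$\alpha$-smooth* if $K_i(x,x^{i\to c})\ge\alpha$ for all $x,i,c$. In particular, $q\le1/\alpha$.

For example, let $\mu\propto e^H$, where changing one coordinate changes $H$ by at most $\lambda$. Then Glauber dynamics is $(qe^\lambda)^{-1}$-smooth, and $q$ evaluations of $H$ implement the oracle.

**Theorem 6.1.** *For fixed $\alpha>0$, Theorem 5.1 and Corollary 5.4 hold for every $\alpha$-smooth reversible chain. With polynomial overhead in time, it suffices to have a one-step oracle that returns a sample from $\frac1n\sum_iK_i(x,\cdot)$.*

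*Proof.* Take $\mathcal M=[q]\cup\{*\}$. Mark $c\in[q]$ has probability $\alpha$ and sets the site to $c$. Mark $*$ carries the rest of $K_i$, which is nonnegative by smoothness.

Reversibility gives $\mu(y)\ge\alpha\mu(x)$ for neighboring states. So $\min\mu\ge\alpha^nq^{-n}\ge\alpha^{2n}$. The second part of (R1) holds because $q\ge2$. For (R2) and (R3), take $D=\ell=1$ and give the plan $(\{c\})$ to each literal $x_i=c$.

The one-step oracle lets us estimate $K_i(x,x^{i\to c})$ for each $c\ne x_i$, and hence the whole distribution $K_i(x,\cdot)$. Expected $\ell_1$ error $\xi/2$ takes $\mathrm{poly}(n,1/\xi)$ calls. Projecting in $\ell_1$ onto the distributions with all entries at least $\alpha$ at most doubles the error. The following lemma completes the proof. ∎

**Lemma 6.2.** *For $\alpha$-smooth chains there is $\xi=1/\mathrm{poly}(n,s,1/\varepsilon)$ such that the exact oracle can be replaced by an approximate one. On each call, using fresh randomness if any, it must return a distribution on $[q]$ with entries at least $\alpha$ and expected $\ell_1$ error at most $\xi$.*

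*Proof.* Keep the features and all analytic quantities defined by the true chain. The algorithm uses the oracle only to draw a transition, mark a jump, or thin a proposed silent ring. In each case, the approximate oracle changes the law of the draw by at most $\xi/\alpha$ in total variation. For marks at jumps, this uses that $z\mapsto\alpha/z$ is $(1/\alpha)$-Lipschitz on $[\alpha,1]$.

One Monte Carlo sample of $F_\theta(x)$ makes $O(n)$ draws in expectation. The same holds for one sample of $W_a$ or $C_a$, apart from the evaluations of $h$, provided the epoch has at most $2nT$ jumps. This condition fails with probability at most $e^{-nT/3}$. We define $g$ using the hypothesis actually run, so its estimates remain unbiased.

Each Monte Carlo mean therefore has bias $O((B'+4^k)n\xi/\alpha)$. Choose $\xi$ so that this is at most half of each tolerance, and run the estimates at half tolerance. ∎

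For $q=2$, the choices of $w$ and $B$ give the exponent $O(\alpha^{-1}\log(1/\alpha))$ stated in the introduction.

### 6.2 Unknown Markov Random Fields

On $\{-1,1\}^n$, write $\chi_U(x)=\prod_{j\in U}x_j$. A Markov random field of *order* $r$ and *width* $\lambda$ is a measure $\mu\propto e^H$ with
$$H=\sum_{1\le|U|\le r}b_U\chi_U,\qquad\max_i\sum_{U\ni i}|b_U|\le\lambda.$$
Let $H_I$ be the sum of the terms of $H$ whose index set meets $I$, and write $H_{\{i\}}=x_im_i(x)$. Glauber dynamics sets $x_i=c$ with probability $1/(1+e^{-2cm_i(x)})$. It is $\alpha$-smooth for $\alpha=1/(1+e^{2\lambda})$.

**Theorem 6.3.** *Fix $r$ and $\lambda$. For Glauber dynamics of an unknown field of order $r$ and width $\lambda$, Theorem 5.1 and cases 1 and 3 of Corollary 5.4 hold without an oracle. The learner uses one additional unlabeled initial segment, of length $\mathrm{poly}(n,s,1/\varepsilon)\log(1/\delta)$.*

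The proof uses the interaction screening estimator [VML20]. Its robustness to samples that are only locally stationary was observed in [JLMV24]. We include the short argument needed here.

*Proof.* Constants in this proof depend on $r$ and $\lambda$. Let $\nu$ be the occupation measure of the initial segment, and let $\zeta\in(0,1)$.

If $j\in U\cap I$, then $\mu e^{-H_I}$ does not depend on $x_j$, while $\chi_U$ is odd in $x_j$. So $K_j(\chi_Ue^{-H_I})=0$, that is, $\chi_Ue^{-H_I}=-L_j(\chi_Ue^{-H_I})$. By Lemma 4.2, a segment of length $O(\zeta^{-2}(n+\log(1/\delta)))$ satisfies, with probability $1-\delta/2$,
$$|\nu(\chi_Ue^{-H_I})|\le\zeta\qquad\text{whenever }|I|\le r,\ |U|\le2r,\ U\cap I\neq\emptyset. \tag{7}$$

Fix $i$. Consider multilinear polynomials $m$ in $x_{-i}$ of degree less than $r$ whose coefficients have $\ell_1$ norm at most $\lambda$. Let $\widehat m$ minimize $\nu(e^{-x_im})$ over this set to within $\zeta$. This convex problem is solvable in polynomial time.

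Write $P=\widehat m-m_i=\sum_UP_U\chi_U$. For $|z|\le2\lambda$ we have $e^{-z}\ge1-z+\frac12e^{-2\lambda}z^2$. Together with (7), this gives
$$\zeta\ge\nu\big(e^{-x_im_i}(e^{-x_iP}-1)\big)\ge-2\lambda\zeta+\tfrac12e^{-3\lambda}\nu(P^2).$$
Thus $\nu(P^2)=O(\zeta)$. For $|I|<r$, Cauchy–Schwarz now yields
$$\Big|\sum_UP_U\,\nu(\chi_{U\triangle I}e^{-H_I})\Big|=|\nu(P\chi_Ie^{-H_I})|=O(\sqrt\zeta).$$
By (7), the terms with $U\not\supseteq I$ contribute $O(\zeta)$ in total. The coefficient of $P_I$ is at least $e^{-\lambda r}$. Hence
$$|P_I|=O\Big(\sqrt\zeta+\sum_{U\supsetneq I}|P_U|\Big).$$
Sum this over the sets $I$ of each size, noting that each $U$ has at most $2^r$ subsets. Downward induction on the size gives $\sum_U|P_U|=O(n^r\sqrt\zeta)$.

For a small enough inverse-polynomial $\zeta$, the update probabilities computed from $\widehat m$ meet the requirements of Lemma 6.2 at every state. ∎

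### 6.3 Proper Colorings

Let $\Omega$ be the set of proper $q$-colorings of a given graph of maximum degree $\Delta$, and let $\mu$ be uniform. A color is *available* at a site if no neighbor has it. Glauber dynamics assigns a uniformly random available color.

**Theorem 6.4.** *For fixed $q\ge\Delta+2$, Theorem 5.1 and Corollary 5.4 hold for this chain.*

*Proof.* A mark is a uniformly random ordering of $[q]$, and the marked update takes the first available color. We verify resettability with $\alpha=q^{-2}$, $D=\Delta+1$ and $\ell=2q$. At least two colors are always available and $|\Omega|\le q^n$, so (R1) holds.

Fix a satisfiable term $\tau$. Let $S_c$ be the set of sites to which it assigns color $c$; this is an independent set. Put $S_{<c}=\bigcup_{c'<c}S_{c'}$. Let $S_\tau$ consist of the sites of $\tau$ and their neighbors. For $c=1,\dots,q$, define the plans as follows.

- In phase $2c-1$, neighbors of $S_c$ outside $S_{<c}$ are allowed the orderings with $c$ last.
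- In phase $2c$, sites of $S_c$ are allowed the orderings with $c$ first.
- Every other allowed set for a site of $S_\tau$ is empty.

Suppose the plans are executed, and assume inductively that the sites of $S_{<c}$ have their target colors before phase $2c-1$. They do not ring in the next two phases. Every other neighbor of $S_c$ rings in phase $2c-1$ and avoids $c$, since at least two colors are available. No neighbor of $S_c$ rings in phase $2c$, so every site of $S_c$ receives $c$. This proves (R2).

For (R3), let $x$ satisfy $\tau$. A neighbor $j$ of $S_c$ has $x_j\ne c$. The orderings with $x_j$ first and $c$ last leave $x$ unchanged and have total probability $1/(q(q-1))\ge\alpha$. At a site of $S_c$, the orderings with $c$ first leave $x$ unchanged and have total probability $1/q$. ∎

## 7 Conclusions and Open Questions

Learning DNF from a trajectory requires neither product structure, nor a sparse dependency graph, nor mixing. Reversibility and the ability to force short terms are enough. Some condition of the second kind is needed: with $K_i=I$, learning from stationary starts reduces to PAC learning from independent examples under an unrestricted distribution. Two restrictions of our results remain.

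**Question 2.** *Can the oracle be removed for every smooth chain?*

Theorem 6.3 removes it by learning the update rule. A general smooth rule has no short description, so a different approach is needed there.

**Question 3.** *Is reversibility necessary?*

Lemmas 4.4 and 4.5 do not use it. We need it to evaluate the features, to obtain local stationarity, and to read two independent continuations from one trajectory.
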